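# Random distributions with two Sequential Quantile Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Sequential Quantile Array (SQA) of Fabretti and Leorato (2020) generates a random distribution from mutually independent splitting variables attached to one quantile level $\tau$. We describe all continuous, nondeterministic random distributions on $[0,1]$ that have mutually independent splitting variables at two levels $\tau\ne\tau'$. For each $\tau$ and all but countably many $\tau'$, the quantile function must be a Dirichlet process. A density is impossible if either level is rational or transcendental. If the splitting variables have means bounded away from 0 and 1, and variances tending uniformly to zero with the depth, exactly one pair of levels is possible, namely $(\sqrt5-1)/2$ and $(3-\sqrt5)/2$. For this pair we construct an example with a density and full weak support. If at both levels the laws of the splitting variables depend only on the depth, no pair is possible.

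**MSC 2010 subject classifications:** Primary 60G57; secondary 62E10.

**Keywords and phrases:** Quantiles, random probability measures, Dirichlet process, neutrality, golden ratio.

## 1. Introduction

Many random probability measures (RPM) used in Bayesian nonparametrics are built by recursive splitting. Pólya trees assign random masses to fixed intervals, while the quantile pyramids of [10] assign fixed dyadic masses to random intervals. The Sequential Quantile Array (SQA) of [7] replaces the median in the pyramid by a quantile of any level $\tau$. One draws the $\tau$-quantile, then the conditional $\tau$-quantile on each side of it, and so on, using independent splitting variables.

Theorem 3.1 of [7] lets the user prescribe the law of the $\tau$-quantile, and Theorem 3.5 gives conditions on the splitting variables for a density to exist. Applications such as Value at Risk often involve more than one level. Section 4.3 of [7] accommodates two quantiles by changing the first row of the array, after which the construction continues at a single level.

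In this paper we determine how far this can be pushed. We ask whether one continuous random distribution $G$ on $[0,1]$ can be an SQA-RPM at two levels $\tau\neq\tau'$. As in [10], the splitting variables may have different laws within a row. Leaving aside deterministic $G$, we obtain the following answers.

- Every splitting variable is Beta or constant, so the laws of the two quantiles can no longer be chosen freely. For each $\tau$ and all but countably many $\tau'$, the quantile function is a Dirichlet process (Corollary 3.1).
- A density is possible only when both levels are irrational and both odds, $\tau/(1-\tau)$ and $\tau'/(1-\tau')$, are algebraic units (Theorems 3.1 and 3.2).
- Suppose the means of the splitting variables stay away from 0 and 1 and their variances vanish uniformly with the depth, as in Theorem 3.5 of [7]. Then the only possible pair is $\{1/\varphi,1/\varphi^2\}$, where $\varphi$ is the golden ratio, and this pair does occur (Theorem 3.3).
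- If the laws are constant within each row at both levels, as in the original construction, no pair occurs (Theorem 3.4).

These results rest on a description of the RPMs with full support that have independent splits along two arbitrary binary trees of intervals. It is classical that independence properties imposed for all partitions essentially characterize the Dirichlet process ([5], [6]). With mutually independent splits, we show that two trees suffice exactly when they share no interval other than $[0,1]$.

Section 2 treats arbitrary trees, and Section 3 applies the result to the SQA. Section 4 discusses related work and Section 5 concludes.

## 2. Independent splits along two trees

### 2.1. Splitting trees and the SQA

Throughout, $G$ is a random continuous distribution function with $G(0)=0$ and $G(1)=1$. Let $\mu$ be the image under $G$ of Lebesgue measure on $[0,1]$, so that
$$\mu([0,u))=G^{-1}(u),\qquad 0<u<1 .$$
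This is a one-to-one correspondence between such functions $G$ and probability measures with support $[0,1]$. Atoms of $\mu$ correspond to intervals on which $G$ is constant. All random measures denoted by $\mu$ are assumed to have support $[0,1]$ almost surely. We write $m=\mathbb E\mu$, and $|A|$ for the Lebesgue measure of $A$.

Intervals in a partition have positive length and the form $[s,t)$, with the point 1 included when $t=1$.

**Definition 1.** *A splitting tree is a family $\mathcal T=\{J_w\}$ of intervals, called cells, indexed by finite binary words. Here $J_\emptyset=[0,1]$, each $J_w$ is partitioned into a left child $J_{w0}$ and a right child $J_{w1}$, and $\max_{|w|=n}|J_w|\to0$. The depth of $J_w$ is the length $|w|$ of its address $w$. The split of $\mu$ at $J=J_w$ is*
$$X_J=\mu(J_{w0})/\mu(J_w)\in(0,1).$$
*We call $\mu$ $\mathcal T$-independent if the variables $X_J$, $J\in\mathcal T$, are mutually independent.*

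**Definition 2.** *Let $\mathcal T_\tau$ be the tree in which every cell is cut in the proportion $\tau:(1-\tau)$. We say that $G$ is SQA$(\tau)$ if $\mu$ is $\mathcal T_\tau$-independent. It is homogeneous SQA$(\tau)$ if, in addition, the law of $X_J$ depends only on the depth of $J$.*

The interior points of the level-$\tau$ array of $G$ are the values of $G^{-1}$ at the cut points of $\mathcal T_\tau$. Hence, whenever the array generated by (3.1) of [7] is strictly ordered and dense, the resulting $G$ is homogeneous SQA$(\tau)$. Its splits at depth $n-1$ are the variables $X_{n,2k-1}$ of that paper.

For a random variable $X\in(0,1)$ with mean $p$, define the *concentration*
$$\kappa(X)=\mathbb E[X(1-X)]/\mathrm{Var}\,X\in(0,\infty].$$
Then $\mathrm{Var}\,X=p(1-p)/(\kappa+1)$, and
$$\frac{\mathbb E[X(1-X)]}{p(1-p)}=\frac1{1+1/\kappa},\qquad \frac{\mathbb EX^2}{p^2}=\frac{1+1/(p\kappa)}{1+1/\kappa}.\tag{2.1}$$
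The law Beta$(\alpha,\beta)$ has concentration $\alpha+\beta$. We count constants as Beta variables, and constant vectors as Dirichlet vectors, with infinite concentration. The term *Dirichlet process* is reserved for a finite parameter measure.

We put $\kappa_J=\kappa(X_J)$. For a cell $J$ with parent $P$, we put $W_J=\mu(J)/\mu(P)$ and $p_J=\mathbb EW_J$. If $\mu$ is $\mathcal T$-independent, then $p_J=m(J)/m(P)$.

We shall use the following standard fact. Put positive weights on the leaves of a finite binary tree. The vector of leaf masses is Dirichlet with these weights if and only if the splits are independent Beta variables whose parameters are the total weights of the two children.

### 2.2. Characterization

Let $\mathcal T$ and $\mathcal T'$ be two splitting trees. Primes will denote objects attached to $\mathcal T'$.

**Lemma 2.1.** *Let $\mu$ be both $\mathcal T$- and $\mathcal T'$-independent. If $J\in\mathcal T\setminus\mathcal T'$ has parent $P$, then $\kappa_J=p_J\kappa_P$.*

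*Proof.* Let $I\in\mathcal T$ have children $I_0,I_1$. Since cells generate the Borel sets, $\mu(I)$, $X_I$, $\mu(\cdot\mid I_0)$ and $\mu(\cdot\mid I_1)$ are functions of disjoint families of splits. They are therefore independent. For Borel sets $A\subseteq I_0$ and $B\subseteq I_1$, (2.1) gives
$$\mathbb E[\mu(A)\mu(B)]=c_I\,m(A)m(B),\qquad c_I=\frac{\mathbb E[\mu(I)^2]}{m(I)^2}\cdot\frac1{1+1/\kappa_I}.$$
A second use of (2.1) gives
$$\frac{c_J}{c_P}=\frac{1+1/(p_J\kappa_P)}{1+1/\kappa_J}.$$
It is thus enough to prove that $c_J=c_P$.

Let $d_I=c_I-c_{\mathrm{parent}(I)}$, with $d_{[0,1]}=c_{[0,1]}$. The rectangles $I_0\times I_1$ partition $\{0\le x<y\le1\}$. On this set, $\mathbb E(\mu\otimes\mu)$ therefore has density
$$c(x,y)=\sum_{I\in\mathcal T}d_I\,\mathbf 1\{x,y\in I\}$$
with respect to $m\otimes m$. The other tree gives a second version $c'$ of the same density. Both formulas vanish outside $[0,1]^2$.

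Let $s<t$ be the endpoints of $J$. Only finitely many cells of either tree are longer than $(t-s)/2$. Hence $c$ and $c'$ are constant on each of four sufficiently small open squares with corner $(s,t)$. Since $m$ has full support, their values on each square agree. Consider
$$c(s+,t-)-c(s-,t-)-c(s+,t+)+c(s-,t+).$$
A cell contributes to this expression only if its endpoints are exactly $s$ and $t$. The expression therefore equals $d_J$, while the same expression for $c'$ equals 0. Hence $d_J=0$. □

Applying this identity to posterior distributions determines all higher moments.

**Lemma 2.2.** *Under the assumptions of Lemma 2.1, both $X_P$ and $X_J$ are Beta.*

*Proof.* If $\kappa_P=\infty$, both are constant by Lemma 2.1. Assume $\kappa_P<\infty$.

Given $\mu$, draw $Y_1,\dots,Y_k$ independently from $\mu$. Condition first on the depth-$n$ cells of $\mathcal T$ containing the $Y_i$. By Bayes' formula the splits at depths less than $n$ remain independent. The law of $X_I$ is reweighted by $x^{n_0}(1-x)^{n_1}$, where $n_0,n_1$ count the observations in the two children of $I$. Letting $n\to\infty$, martingale convergence shows that this describes the conditional law of all the splits given $Y_1,\dots,Y_k$.

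The same holds for $\mathcal T'$. Thus Lemma 2.1 applies to almost every posterior. Moreover, all $k$ observations fall in any given cell with positive probability.

First place all observations in the sibling of $J$. The law of $X_J$ is unchanged, and that of $W=W_J$ is reweighted by $(1-w)^k$. If $W^{(k)}$ has the reweighted law, then
$$\mathbb EW^{(k)}\cdot\kappa(W^{(k)})=\kappa_J,\qquad k\ge0.\tag{2.2}$$
Put $M_k=\mathbb E(1-W)^k$. The first two moments of $1-W^{(k)}$ are $M_{k+1}/M_k$ and $M_{k+2}/M_k$. Mean and concentration determine the variance, so (2.2) determines $M_{k+2}$ from $M_k$ and $M_{k+1}$. The law Beta$(p_J\kappa_P,(1-p_J)\kappa_P)$ satisfies (2.2) and has the same $M_0,M_1$. It is therefore the law of $W$, and $X_P$ is Beta.

Now place all observations in the left child of $J$. The first Beta parameter of $W$ becomes $\kappa_J+k$. By Lemma 2.1, the law of $X_J$ reweighted by $x^k$ has concentration $\kappa_J+k$. These equations again determine all moments from the mean. They are satisfied by the Beta law with mean $\mathbb EX_J$ and concentration $\kappa_J$, which is therefore the law of $X_J$. □

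Call the elements of $\mathcal T\cap\mathcal T'$ *common cells*. The *blocks* of a common cell $C$ are the maximal common cells strictly contained in $C$. They are disjoint, but need not cover $C$.

Let $\mathcal K(C)$ be the set of cells $J\in\mathcal T$ with $J\subseteq C$ that lie in no block of $C$. The sets $\mathcal K(C)$ partition $\mathcal T$. Each member of $\mathcal K(C)$ other than $C$ is not common and has its parent in $\mathcal K(C)$.

**Theorem 2.1.** *A $\mathcal T$-independent random measure $\mu$ is also $\mathcal T'$-independent if and only if*

*(B) for each $J\in\mathcal T\setminus\mathcal T'$ with parent $P$, the splits $X_P$ and $X_J$ are Beta and $\kappa_J=p_J\kappa_P$.*

*In that case, let $C$ be a common cell with $\mathcal K(C)\ne\{C\}$. If $A_1,\dots,A_k$ is a partition of $C$ into intervals whose endpoints are not interior to any block of $C$, then*
$$\big(\mu(A_i\mid C)\big)_{i\le k}\sim\mathrm{Dirichlet}\big(\kappa_C\,m(A_i\mid C),\ i\le k\big).\tag{2.3}$$

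*Proof.* Necessity follows from Lemmas 2.1 and 2.2.

Assume (B) and fix a common cell $C$. If $\mathcal K(C)=\{C\}$, both children of $C$ are common. They are then its children in $\mathcal T'$ as well, so $\mathcal K'(C)=\{C\}$ and $X'_C=X_C$.

Otherwise, all the splits in $\mathcal K(C)$ are Beta, and
$$\kappa_J=\kappa_C\,m(J\mid C),\qquad J\in\mathcal K(C).\tag{2.4}$$
Let $\mathcal P_n$ be the partition of $C$ obtained by cutting the cells of $\mathcal K(C)$ of depth less than $n$. By (2.4), relation (2.3) holds for $\mathcal P_n$, and hence for its coarsenings.

Let $t$ be interior to $C$ but to none of its blocks. Let $t_n$ be the left endpoint of the member of $\mathcal P_n$ containing $t$. For large $n$ this member is either a block, in which case $t_n=t$, or a cell of depth $n$. Hence $t_n\uparrow t$, so $\mu([0,t_n))\to\mu([0,t))$, and likewise for $m$. Passing to the limit proves (2.3). It also shows that the vector in (2.3) is a function of $\{X_J:J\in\mathcal K(C)\}$.

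Blocks are cells of $\mathcal T'$, so the cut points of the cells in $\mathcal K'(C)$ are not interior to blocks of $C$. By (2.3), the splits $X'_J$, $J\in\mathcal K'(C)$, are independent Beta variables, and they are functions of $\{X_J:J\in\mathcal K(C)\}$. These last families are independent for different $C$. Since the sets $\mathcal K'(C)$ partition $\mathcal T'$, the measure $\mu$ is $\mathcal T'$-independent. □

**Corollary 2.1.** *The following are equivalent: (i) the only common cell is $[0,1]$; (ii) every $\mu$ that is both $\mathcal T$- and $\mathcal T'$-independent is deterministic or a Dirichlet process.*

*Proof.* Under (i) there are no blocks, and (2.3) holds for every partition of $[0,1]$ into intervals. This gives (ii).

If $C\neq[0,1]$ is common, take a Dirichlet process with Lebesgue parameter and replace $\mu(\cdot\mid C)$ by the uniform distribution on $C$. The result has independent splits along both trees. It is neither deterministic nor discrete, whereas Dirichlet processes are almost surely discrete ([8]). □

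## 3. SQA random probability measures at two levels

From now on $\tau\ne\tau'$, $\mathcal T=\mathcal T_\tau$ and $\mathcal T'=\mathcal T_{\tau'}$. We call $G$ *doubly SQA* if it is both SQA$(\tau)$ and SQA$(\tau')$.

If $C$ is common, the increasing affine map from $[0,1]$ to $C$ carries each tree onto its subtree below $C$. The blocks of $C$ are therefore the images of the blocks of $[0,1]$. We write $U$ for the union of the blocks of $[0,1]$. The *generation* of a common cell is the number of common cells strictly containing it.

**Corollary 3.1.** *If $G$ is doubly SQA, all its splits at both levels are Beta. In particular, so are $G^{-1}(\tau)$ and $G^{-1}(\tau')$. For each $\tau$ and all but countably many $\tau'$, $G$ is doubly SQA if and only if $\mu$ is deterministic or a Dirichlet process.*

*Proof.* The two trees cut every common cell $C$ at different points, so $\mathcal K(C)\neq\{C\}$ and $\mathcal K'(C)\neq\{C\}$. The first claim follows from Theorem 2.1.

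A common cell other than $[0,1]$ yields an equation $\tau^i(1-\tau)^j=\tau'^k(1-\tau')^l$, with nonnegative integer exponents and $k+l\ge1$. Each such equation has finitely many solutions $\tau'$. For all other $\tau'$ we apply Corollary 2.1. Conversely, deterministic measures and Dirichlet processes have independent splits along every tree. □

### 3.1. Existence of a density

**Theorem 3.1.** *(i) If $|U|<1$, every nondeterministic doubly SQA $G$ is almost surely not absolutely continuous. If $U$ is not dense, such a $G$ is also almost surely not strictly increasing.*

*(ii) If $|U|=1$, there is a doubly SQA $G$ that almost surely has a density, positive almost everywhere, and whose law has full weak support. Its splits at the two levels have means $\tau$ and $\tau'$.*

*Proof.* *(i)* Some split is not constant, so by (2.4) there is a common cell $C$ with $\kappa_C<\infty$. Let $N$ be the part of $C$ not covered by its blocks. Let $\pi:C\to C$ fix the points of $N$ and send each block to its left endpoint.

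The preimage under $\pi$ of an interval partition is, after discarding empty sets, a partition to which (2.3) applies. Hence the image of $\mu(\cdot\mid C)$ under $\pi$ is a Dirichlet process, and is almost surely discrete. It follows that the restriction of $\mu$ to $N$ is purely atomic.

Let $A$ be $N$ with these atoms removed. Then $|\{y:G(y)\in A\}|=\mu(A)=0$. On the other hand, the distribution $G$ gives this set probability $|A|=|N|$, which is positive if $|U|<1$. Thus $G$ is not absolutely continuous.

If $U$ is not dense, $N$ contains an interval. Then $\mu(N)>0$, so $\mu$ has an atom and $G$ is not strictly increasing.

*(ii)* Let $\ell_i$ be the lengths of the blocks of $[0,1]$, so that $\sum_i\ell_i=1$. By dominated convergence we can choose $\theta_g\in(0,\infty)$ with
$$\sum_{g\ge0}\sum_i\min\{2\ell_i,1/\theta_g\}<\infty.\tag{3.1}$$
For $C$ of generation $g$ and $J\in\mathcal K(C)$, let $X_J$ be Beta with mean $\tau$ and concentration $\theta_g|J|/|C|$. Take these variables independent.

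They define a random measure on binary sequences whose mean is a Bernoulli measure. The countably many sequences that code endpoints almost surely have mass zero. We thus obtain a random measure $\mu$ on $[0,1]$ with these splits, and $m$ is Lebesgue measure. Condition (B) holds, so $G$ is doubly SQA. Its splits at level $\tau'$ have mean $\tau'$ because $m$ is Lebesgue measure.

Let $V$ be uniform on $[0,1]$ and independent of $\mu$. Almost surely $V$ lies in a common cell $C_g$ of each generation $g$. Put $Z_g=\mu(C_g)/|C_g|$ and $R_g=Z_{g+1}/Z_g$.

The indices of the successive blocks containing $V$ are independent, with law $(\ell_i)$. Given these indices the $R_g$ are independent. If the $g$-th index is $i$, then by (2.3) the variable $\ell_iR_g$ is Beta with mean $\ell_i$ and concentration $\theta_g$. Hence the $R_g$ are independent and positive, with mean one. Since $(1-\sqrt x)^2\le\min\{1+x,(1-x)^2\}$,
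$$\mathbb E(1-\sqrt{R_g})^2\le\sum_i\ell_i\min\{2,1/(\ell_i\theta_g)\}.$$
These bounds are summable by (3.1). Kakutani's theorem on products of independent, positive, mean-one variables ([12]) shows that $Z_g$ converges almost surely and in $L^1$ to a positive limit $Z$.

For fixed $\mu$, view $Z_g$ and $Z$ as functions of $V$. Almost surely $\mu$ is carried by the common cells of each generation, whose lengths tend uniformly to zero. Therefore $Z_g(u)\,du\to\mu$ weakly. Fatou's lemma and $\mathbb EZ=1$ give $\int Z(u)\,du=1$ almost surely, so Scheffé's lemma gives $\mu(du)=Z(u)\,du$. Thus $G^{-1}$ is absolutely continuous with derivative positive almost everywhere, and the same is then true of $G$.

Finally, any finite family of splits in $\mathcal T$ has a positive joint density on the open cube. With positive probability, the quantiles of $G$ at the endpoints of the depth-$n$ cells are therefore arbitrarily close to those of any given distribution on $[0,1]$. Taking $n$ large gives full weak support. □

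The condition $|U|=1$ turns out to be very restrictive. Recall that $x\neq0$ is an *algebraic unit* if both $x$ and $1/x$ are algebraic integers.

**Theorem 3.2.** *If $U$ is dense, then $\tau/(1-\tau)$ and $\tau'/(1-\tau')$ are algebraic units. If $|U|=1$, then in addition $\tau$ and $\tau'$ are irrational.*

*Consequently, if $\tau$ is rational or transcendental, an almost surely absolutely continuous $G$ that is SQA at level $\tau$ and at any other level is deterministic.*

*Proof.* Write $a=\tau$, $b=1-\tau$, and similarly $a',b'$. Suppose $U$ is dense. Then the union of the common cells of each generation is dense, and their lengths tend uniformly to zero. Hence every interval contains a common cell.

Suppose $a/b$ is not a unit. Reflecting $[0,1]$ if necessary, we may assume that $b/a=1/a-1$ is not an algebraic integer. There is then a real-valued nonarchimedean valuation $v$ on $\mathbb Q(a,a')$ with $v(a)=1$, and so $v(b)=0$. Indeed, on $\mathbb Q(a)$ we take a suitably scaled valuation at a prime ideal if $a$ is algebraic, and the order of vanishing at $a=0$ if $a$ is transcendental. We then extend it to the larger field.

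Put $f_0(x)=ax$ and $f_1(x)=a+bx$. The left endpoint of $J_w$ is $L_w=f_{w_1}\circ\dots\circ f_{w_n}(0)$. Both maps preserve the set $\{v\ge1\}$, which contains 0. Consequently, for $N\ge0$,
$$\begin{aligned}v(L_w)&\ge N+1&&\text{if $w$ begins with }0^N,\\ v(L_w)&=N+1&&\text{if $w$ begins with }0^N10.\end{aligned}\tag{3.2}$$
For the second line, note that $L_w=a^N(a+baL)$ with $v(L)\ge1$.

Take a common cell $C\subseteq J_{10}$. Its length and its left endpoint have positive valuation, and hence so does its right endpoint $R$. Its length is also of the form $a'^kb'^l$ with $k,l\ge0$, so $v(a')>0$ or $v(b')>0$. If $v(b')>0$, the reflected form of (3.2) for $\mathcal T'$ gives $v(1-R)>0$. Together with $v(R)>0$, this contradicts $v(1)=0$.

Therefore $\gamma=v(a')>0$, and (3.2) holds for $\mathcal T'$ with the right-hand sides multiplied by $\gamma$. The left endpoint of a common cell in $J_{10}$ gives $1\ge\gamma$. That of a common cell in $J'_{10}$ gives $\gamma\ge1$. So $\gamma=1$.

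The two trees now play symmetric roles, and we may assume $a'<a$. Choose $N$ with $a'^N<a^{N+1}$. A common cell inside $J'_{0^N10}$ then lies inside $J_{0^{N+1}}$. By (3.2), its left endpoint has valuation both equal to $N+1$ and at least $N+2$. This contradiction shows that $a/b$ is a unit. By symmetry, so is $a'/b'$.

Now let $|U|=1$ and suppose that one level, say $a$, is rational. The only positive rational unit is 1, so $a=1/2$. If a common cell has $k$ zeros and $l$ ones in its $\mathcal T'$-address, then $a'^kb'^l$ is an integer power of 2.

If two such pairs $(k,l)$ had determinant $d\ne0$, then $a'^d$ and $b'^d$ would be integer powers of 2. The unit $(a'/b')^d$ would be rational, forcing $a'=1/2=a$. Hence $k/(k+l)$ takes the same rational value for all common cells other than $[0,1]$.

Almost every point lies in infinitely many common cells. The $\mathcal T'$-digits of a uniform point are independent and equal 0 with probability $a'$, so the strong law of large numbers identifies this value as $a'$. Then $a'$ is rational, and again $a'=1/2=a$, a contradiction.

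The last assertion follows from Theorem 3.1(i). □

### 3.2. Splits with vanishing variance

Under the assumptions of Theorem 3.5 of [7], the means of the splits tend to $\tau$ and their variances tend to zero. We use only the weaker condition
$$\min_{|w|=n}\kappa_{J_w}\longrightarrow\infty.\tag{3.3}$$
It holds whenever the means are bounded away from 0 and 1 and the variances tend to zero uniformly with the depth.

**Lemma 3.1.** *The interval $[0,1]$ is the union of finitely many of its blocks if and only if $\{\tau,\tau'\}=\{1/\varphi,1/\varphi^2\}$, where $\varphi=(1+\sqrt5)/2$.*

*Proof.* If $\tau=1/\varphi$ and $\tau'=\tau^2=1-\tau$, the blocks are
$$[0,\tau^2)=J_{00}=J'_0,\qquad[\tau^2,\tau)=J_{01}=J'_{10},\qquad[\tau,1]=J_1=J'_{11}.\tag{3.4}$$

Conversely, suppose that finitely many blocks partition $[0,1]$. In either tree, a cell not strictly contained in a block is a union of blocks. Thus, if a cell is a union of blocks, so is its sibling. If it is a union of at least two blocks, each of its children is a union of blocks.

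*Step 1: the levels lie on opposite sides of $1/2$.* Let $S$ be a shortest block, of length $s$. In either tree, its sibling has length at least $s$. That sibling is a single block, since its shorter child has length $s\max(\tau,1-\tau)<s$ in $\mathcal T$, and likewise in $\mathcal T'$.

If one level were $1/2$, there would be two adjacent shortest blocks. But the other tree gives every shortest block a strictly longer neighbouring block, always on the same side. This is impossible.

If both levels were on the same side of $1/2$, the sibling of $S$ would be the same neighbouring block in both trees. Comparing lengths would give $\tau=\tau'$.

We may therefore assume $\tau'<1/2<\tau$. Put
$$r=\frac{\tau}{1-\tau}>1,\qquad r'=\frac{1-\tau'}{\tau'}>1.$$
Reflecting $[0,1]$ and exchanging the trees interchanges $r$ and $r'$, so we may assume $r\le r'$.

*Step 2: a relation between the levels.* Take $S$ to be the leftmost shortest block. Its $\mathcal T$-sibling $L$ lies on its left and is a block of length $rs$. If $L$ were a right child in $\mathcal T'$, its sibling there would be a union of blocks to the left of $S$, of total length $rs/r'\le s$. This contradicts the choice of $S$.

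Hence $L$ is a left child in $\mathcal T'$. Its sibling there has length $rr's$ and the same left endpoint as $S$. Therefore $rr'\tau'^k=1$ for some integer $k\ge1$. Since $1/\tau'=1+r'$ and $rr'<(1+r')^2$, we get $k=1$, that is,
$$rr'=1+r'=1/\tau'.\tag{3.5}$$
If $r=r'$, then $r=\varphi$ and we have the stated pair.

*Step 3: the case $r<r'$ is impossible.* Call a block *special* if its $\mathcal T$-address ends in $00$ and its $\mathcal T'$-address ends in $0$. The first block has length $\tau^i=\tau'^j$ with $i>j\ge1$, so it is special. We show that every special block has another one to its right, contradicting finiteness.

Let $B$ be special, of length $\ell$. Its $\mathcal T$-sibling $D$ has length $\ell/r$. The left child of its $\mathcal T'$-sibling has length $\ell r'\tau'=\ell/r$, by (3.5), and so equals $D$.

Two cells, both unions of blocks, start at the right endpoint of $D$. One is the $\mathcal T$-sibling of $B\cup D$, of length $\ell/(r\tau)$. The other is the $\mathcal T'$-sibling of $D$, of length $\ell r'/r$. The block $B^+$ that starts at this point is reached from these cells by $i\ge0$ and $j\ge0$ left moves respectively. Hence
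$$\tau^{i-1}=r'\tau'^j.$$
If $j=0$, then $r'>1$ forces $i=0$ and $r'=1/\tau=1+1/r$. Together with (3.5) this gives $r=r'$, which is excluded. So $j\ge1$. The right-hand side is then at most $1-\tau'<1$, so $i\ge2$. Thus $B^+$ is special. □

**Theorem 3.3.** *A nondeterministic doubly SQA $G$ satisfying (3.3) exists if and only if*
$$\{\tau,\tau'\}=\Big\{\frac{\sqrt5-1}2,\ \frac{3-\sqrt5}2\Big\}.$$
*For this pair, $G$ can be chosen with all the properties in Theorem 3.1(ii), and with splits at depth $n$ of variance $O(n^{-3})$, uniformly at both levels. No nondeterministic $G$ satisfying (3.3) is SQA at $\tau$ and at two other levels.*

*Proof.* If $G$ is not deterministic, some common cell $C$ has $\kappa_C<\infty$. By (2.4), $\kappa_J\le\kappa_C$ throughout $\mathcal K(C)$, so (3.3) makes $\mathcal K(C)$ finite. The children of its members that are not themselves members are blocks, and they partition $C$. By self-similarity, Lemma 3.1 applies. This proves necessity, and also the last assertion.

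For the stated pair, use the construction of Theorem 3.1(ii) with $\theta_g=(g+1)^3$. There are three blocks, so (3.1) holds. In either tree, a cell of depth $n$ belongs to $\mathcal K(C)$ or $\mathcal K'(C)$ for some $C$ of generation $g\ge(n-1)/2$. Its split has concentration at least $\theta_g/\varphi$, which gives the variance bound. □

**Example 1.** The golden construction has a direct description. Let $\tau=1/\varphi$. Start from the interval $[0,1]$ of the sample space, with probability one. At stage $g$, cut each current interval independently into three pieces with relative lengths
$$\mathrm{Dirichlet}(\theta_g\tau^2,\ \theta_g\tau^3,\ \theta_g\tau^2),$$
and give them the conditional probabilities $\tau^2,\tau^3,\tau^2$. Drawing the right cut first always produces an SQA of level $\tau$. Drawing the left cut first always produces an SQA of level $1-\tau$. The two procedures yield the same random distribution.

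**Example 2.** Condition (3.3) in Theorem 3.3 cannot be replaced by the existence of a density. Let $t\approx0.6823$ solve $t+t^3=1$, and take $\tau=t$, $\tau'=t^3$. Record a cell of length $t^e$ by its exponent $e$. The two trees split it as
$$e\mapsto(e+1,e+3)\qquad\text{and}\qquad e\mapsto(e+3,e+1).$$
Call an interval a *gap of order $e$* if it consists of $\mathcal T$-cells $(e+1,e)$ and also of $\mathcal T'$-cells $(e,e+1)$.

The two trees refine $[0,1]$ into $(3,5,4,3)$ and $(3,4,5,3)$ respectively. This gives two common cells and one gap. With exponents measured relative to its order, a gap refines as
$$(1,0)\mapsto(3,5,4,3,5,4,3),\qquad(0,1)\mapsto(3,4,5,3,4,5,3).$$
It thus consists of three common cells and two gaps, each scaled by $t^4$. Since $2t^4<1$, iteration gives $|U|=1$. Theorem 3.1(ii) provides a nondeterministic doubly SQA distribution with a density.

### 3.3. Laws depending only on the depth

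We finally return to the model of [7], with no condition on the generating laws.

**Theorem 3.4.** *If $G$ is homogeneous SQA at two different levels, then $G$ is deterministic.*

*Proof.* Suppose not. Let $p_n$ and $\kappa_n$ be the mean and the concentration of the splits at depth $n$ of $\mathcal T$.

Each tree has a cell that is not common at every depth $n\ge1$. Otherwise finitely many blocks would cover $[0,1]$, and Lemma 3.1 would give the golden pair. But for that pair, in the notation of (3.4), the cells $J_{1^{n-1}0}$ and $J'_{0^{n-1}1}$ are not common.

By Lemma 2.1, a left child of depth $n+1$ that is not common gives $\kappa_{n+1}=p_n\kappa_n$. A right child that is not common gives $\kappa_{n+1}=(1-p_n)\kappa_n$. Since some $\kappa_n$ is finite, all are finite, and the sequence is strictly decreasing. The same holds for $\kappa'_n$.

If a common cell has depths $n$ and $n'$ in the two trees, then $\kappa_n=\kappa'_{n'}$ by (2.3). Thus $n$ determines $n'$. Take two common cells with positive depths $(n_1,n_1')$ and $(n_2,n_2')$. Repeating their addresses $n_2$ and $n_1$ times gives common cells with depths $(n_1n_2,n_1'n_2)$ and $(n_1n_2,n_2'n_1)$. Hence the ratio $\rho=n'/n$ is the same for all common cells other than $[0,1]$.

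Suppose that, for infinitely many $n$, all right children of depth $n$ in $\mathcal T$ are common. The cell $J_{1^n}$ then gives
$$\rho=\log(1-\tau)/\log(1-\tau').$$
The cell $J_{0^{n-1}1}=[\tau^n,\tau^{n-1})$ has a $\mathcal T'$-address beginning with $0^k1$, where $\tau'^{k+1}\le\tau^n\le\tau'^k$. Its length is at least a fixed fraction of $\tau'^k$, so its $\mathcal T'$-depth is $k+O(1)$. Letting $n\to\infty$ gives
$$\rho=\log\tau/\log\tau'.$$
One of these two expressions exceeds 1 and the other is less than 1, a contradiction. By reflection, the same argument applies to left children.

At every large depth there are therefore both a left child and a right child that are not common. This forces $p_n=1/2$ for all large $n$. Since $m([0,\tau^n))=p_0\cdots p_{n-1}$,
$$\lim_{\varepsilon\downarrow0}\frac{\log m([0,\varepsilon))}{\log\varepsilon}=\frac{\log2}{\log(1/\tau)}.$$
The same limit holds with $\tau'$ in place of $\tau$. Hence $\tau=\tau'$, a contradiction. □

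The strict decrease of $\kappa_n$ used homogeneity only at level $\tau$. It fails when the generating law is fixed after the first row, as in Section 3.1 of [7]. It also fails under the assumptions of their Theorem 3.5. A nondeterministic homogeneous SQA$(\tau)$ distribution of either kind therefore has dependent splitting variables at every other level.

## 4. Comparison with similar results

The case of three intervals, which underlies Example 1, is the classical characterization of the Dirichlet distribution by neutrality; see [4] and [6]. Characterizations based on complete neutrality, where the tree removes one interval at a time, are given in [11] and [1], the latter also for processes neutral to the right. The closest results we know are those of [9] and [13], which characterize finite Dirichlet vectors by independence conditions relative to two partitions. The use of moments in such problems appears in [1], and the posterior update in Lemma 2.2 is the usual one for tail-free priors ([5]).

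Theorem 2.1 concerns two infinite trees that may share any number of cut points and cells. It also identifies all the solutions that are not Dirichlet, and these are the ones responsible for the exceptional levels in Section 3.

The identity (3.4) is known. It is the basic relation of Cleary's golden-ratio version of Thompson's group ([3], [2]). Lemma 3.1 shows that no other pair of distinct splitting proportions has a nontrivial finite common subdivision. The calculation in Example 2 is an instance of the balanced pair method, which was used in [14] to compare two substitutions.

## 5. Concluding remarks

The freedom that the SQA offers at one level does not extend to a second complete array. For continuous distributions, two arrays force Beta splitting variables. Under the vanishing-variance condition (3.3), they also force the golden pair of levels unless the distribution is deterministic.

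Two questions remain open. Without (3.3), Theorem 3.1 reduces the existence of a nondeterministic example with a density to the condition $|U|=1$. Theorem 3.2 confines this condition to a countable set of algebraic pairs, and Examples 1 and 2 give two such pairs, but we have not determined the full list. We have also assumed throughout that all splits are mutually independent. The weaker tail-free condition, which requires independence only between rows, is not covered by our arguments.
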